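# The balanced augmented Lagrangian method attains interior-point complexity

Claude

*Autonomous unpublished manuscript*

**Abstract.** The balanced augmented Lagrangian method (ALM) of He and Yuan and its dual-primal version by Xu [arXiv:2109.02106] put no restriction involving the constraint matrix on their penalties. We show that a suitable choice of these penalties gives the iteration complexity of path-following interior-point methods, up to logarithmic factors. For linear programs in $n$ variables we give a closed-form coordinatewise rule. From a well-centered start, it reduces the duality gap by a factor $e^{-L}$ in $O(\sqrt n\,L\log(nL))$ iterations. The subproblems contain no barrier term, and there is no relaxation, restart or line search. A second rule gives $O(\sqrt\nu\,L\log^3(\nu L))$ iterations for general conic programs, including semidefinite programs, where $\nu$ is the barrier parameter and $L\ge\log\nu$. Both results also hold for the alternating direction method of multipliers (ADMM).

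## 1 Introduction

We consider linearly constrained convex programming in conic form:
$$
\min\{c^Tx\mid Ax=b,\ x\in\mathcal K\}, \tag{1.1}
$$
where $A\in\mathbb R^{m\times n}$ has full row rank and $\mathcal K=\mathcal K_1\times\dots\times\mathcal K_p$ is a product of proper cones. For a positive definite block-diagonal penalty matrix $B_k$, put
$$
M_k=AB_k^{-1}A^T,\qquad P_k(v)=\arg\min\{c^Tx+\tfrac12\|x-v\|_{B_k}^2\mid x\in\mathcal K\}.
$$
The balanced ALM of He and Yuan [1] replaces the coupled subproblem of the classical ALM by one evaluation of $P_k$ and one linear solve. Xu [2] exchanged the two steps, which gives
$$
\begin{cases}
\lambda^k=\lambda^{k-1}-M_k^{-1}(Ax^{k-1}-b),\\[2pt]
x^k=P_k\big(x^{k-1}+B_k^{-1}A^T(2\lambda^k-\lambda^{k-1})\big).
\end{cases} \tag{1.2}
$$
This is the multi-block scheme of [2, Section 4] with extrapolation parameter $\alpha=1$ and with penalties that may depend on $k$. The regularization $\delta I$ of $M_k$ is omitted because $A$ has full row rank.

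Every constant penalty is admissible in (1.2), so it is natural to ask how much speed the penalties can buy. With a constant penalty, the method is a form of ADMM (see [3]) and has an $O(1/k)$ ergodic rate [1, 2]. Linear rates are known for first-order methods on linear programs, but they involve principal angles [4], Hoffman constants [5] or circuit imbalances [6]. These quantities can be arbitrarily bad in fixed dimension.

Adaptive scalar penalties are studied in [7, 8]. SuperADMM [9] changes one penalty per constraint at every iteration and reports small iteration counts, but leaves its convergence proof open. Other authors put a barrier into the splitting subproblems [10, 11], or treat splitting and interior-point steps as two ways of solving a common system of equations [12]. The natural benchmark for a method that factorizes $AB_k^{-1}A^T$ at each step is the $O(\sqrt n\log(1/\varepsilon))$ bound of path-following methods [13, 14]. To our knowledge, no penalty rule for the balanced ALM or ADMM has been shown to reach this order.

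Here is such a rule for $\mathcal K=\mathbb R^n_+$. Let $Ax^0=b$, $x^0>0$ and $z^0=c-A^T\lambda^0>0$. Fix $\sigma>0$, put $t_k=(1+\sigma)^k$, and accumulate the reduced costs used in (1.2):
$$
z^k=z^{k-1}+\sigma t_{k-1}\big(c-A^T(2\lambda^k-\lambda^{k-1})\big). \tag{1.3}
$$
Then take $B_{k+1}=\operatorname{diag}(\beta^{k+1})$, where
$$
\boxed{\ \beta_i^{k+1}=\frac{\rho_i^k}{\sigma t_k}\Big(\frac{\rho_i^k}{\rho_i^{k-1}}\Big)^{1/(1+\omega_i^k)},\qquad \rho_i^k=\frac{z_i^k}{x_i^k},\qquad \omega_i^k=\frac{x_i^kz_i^k}{x_i^0z_i^0}\ } \tag{1.4}
$$
and $\rho^{-1}=\rho^0$. Each penalty is an extrapolated ratio of an averaged reduced cost to a primal variable, and it costs $O(1)$ operations to compute. We prove that, from a well-centered start, the gap is $O((1+\sigma)^{-k})$ times its initial value for all $k\le N$, with $\sigma$ of order $1/(\sqrt n\log N)$.

The rule keeps the iterates inside the cone, and its closest relative is the primal-dual affine scaling method of Monteiro, Adler and Resende [15]. Their first-order method has an $O(nL^2)$ bound. They approach $\sqrt n\,L$ with power series of high order, which require additional right-hand sides. Neither those right-hand sides nor a centering term occur in (1.2). We show instead that the trajectory is locally exponentially close to a polynomial in $k$. As a result, the extrapolation in (1.4) compensates on average for the loss of centrality, separately in every coordinate.

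Section 2 collects the tools, and Section 3 analyzes (1.4). Section 4 treats general cones, Section 5 applies the result to basis pursuit, and Section 6 concludes.

## 2 Preliminaries

### 2.1 Interior form of the iteration

We treat three schemes together and label them by $\vartheta\in\{1,-1,0\}$. The value $\vartheta=1$ stands for (1.2). The value $\vartheta=-1$ stands for the original order of [1]:
$$
x^k=P_k(x^{k-1}+B_k^{-1}A^T\lambda^{k-1}),\qquad \lambda^k=\lambda^{k-1}-M_k^{-1}\big(A(2x^k-x^{k-1})-b\big).
$$
The value $\vartheta=0$ stands for ADMM applied to the splitting into cone and affine set:
$$
\begin{gathered}
\check x^k=P_k(x^{k-1}+B_k^{-1}A^T\lambda^{k-1}),\qquad \lambda^k=\lambda^{k-1}-M_k^{-1}(A\check x^k-b),\\
x^k=\check x^k+B_k^{-1}A^T(\lambda^k-\lambda^{k-1}).
\end{gathered}
$$
Assume $Ax^0=b$. Put $s^k=c-A^T\lambda^k$ and $u^0=0$, and for $k\ge1$ put
$$
u^k=B_k^{-1}s^k,\qquad v^k=B_k^{-1}s^{k-1}.
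$$
Thus $v^k=B_k^{-1}B_{k-1}u^{k-1}$ for $k\ge2$. Call a step *free* if it is computed with the constraint $x\in\mathcal K$ removed from $P_k$.

**Lemma 2.1.** *If steps $1,\dots,k$ are free, then $y^k:=x^k+\vartheta u^k$ satisfies $Ay^k=b$, and*
$$
Au^k=\vartheta A(v^k-u^{k-1}),\qquad x^k-x^{k-1}=\vartheta v^k-(1+\vartheta)u^k. \tag{2.1}
$$
*The free step $k$ is the actual step whenever $x^k\in\mathcal K$ and $x^{k-1}-v^k\in\mathcal K$.*

*Proof.* Without the constraint, $P_k(v)=v-B_k^{-1}c$. Substitution in each scheme gives the second equation of (2.1) and $A(u^k-\vartheta v^k)=Ax^{k-1}-b$. These imply $Ax^k-b=-\vartheta Au^k$. The same identity at $k-1$ gives the first equation of (2.1). The unconstrained proximal point is $x^k$ for $\vartheta=\pm1$, and $x^{k-1}-v^k$ for $\vartheta=0$. This proves the last assertion. ∎

Given weights $\eta_k>0$, let $t_0=1$, $\bar\lambda^0=\lambda^0$, and
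$$
t_k=t_{k-1}+\eta_k,\qquad t_k\bar\lambda^k=t_{k-1}\bar\lambda^{k-1}+\eta_k\big((1+\vartheta)\lambda^k-\vartheta\lambda^{k-1}\big),\qquad z^k=t_k(c-A^T\bar\lambda^k).
$$
For $\vartheta=1$ and $\eta_k=\sigma t_{k-1}$, this is (1.3). Along free steps,
$$
z^k-z^{k-1}=-\eta_kB_k(x^k-x^{k-1}),\qquad c^Ty^k-b^T\bar\lambda^k=(y^k)^Tz^k/t_k. \tag{2.2}
$$
The output of the method is the pair $(y^k,\bar\lambda^k)$.

We will need to solve (2.1) with complex penalties. Norms of complex vectors are Hermitian.

**Lemma 2.2.** *Let $\hat B$ be real symmetric positive definite, let $B$ be complex with $\|\hat B^{-1/2}B\hat B^{-1/2}-I\|_2\le\frac12$, and let $g\in\mathbb C^n$. There is a unique $u=U(B,g)$ with $Au=Ag$ and $Bu\in c+A^T\mathbb C^m$. It is holomorphic in $(B,g)$, and every $\hat s\in c+A^T\mathbb R^m$ satisfies*
$$
\|u\|_{\hat B}\le4\|g\|_{\hat B}+2\|\hat s\|_{\hat B^{-1}}.
$$

*Proof.* Let the columns of the real matrix $Z$ be a basis of $\ker A$. The conditions read $u=g+Z\zeta$ and $Z^TBZ\zeta=Z^T(\hat s-Bg)$. For $e=Z\zeta$ we have $\operatorname{Re}(e^*Be)\ge\frac12\|e\|_{\hat B}^2$. Hence $Z^TBZ$ is nonsingular, and $\frac12\|e\|_{\hat B}\le\|\hat s\|_{\hat B^{-1}}+\frac32\|g\|_{\hat B}$. ∎

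### 2.2 Slow recursions

The next lemma adapts to recursions with memory an argument from the theory of analytic maps close to the identity; see [16, 17].

**Lemma 2.3.** *Let $\mathcal D$ be the closed unit ball of a finite-dimensional complex normed space, let $\Pi$ be a linear map, and let $r,\ell,T$ be positive integers. Suppose that $F(w;d_1,\dots,d_\ell)$ is holomorphic near the set*
$$
w\in w^0+2T\,\Pi\mathcal D,\qquad d_1,\dots,d_\ell\in2\mathcal D, \tag{2.3}
$$
*and maps this set into $\mathcal D$. Given $d^0,\dots,d^{1-\ell}\in\mathcal D$, define*
$$
d^k=F(w^{k-1};d^{k-1},\dots,d^{k-\ell}),\qquad w^k=w^{k-1}+\Pi d^k\qquad(1\le k\le T).
$$
*Then there is a polynomial $Q$ of degree less than $r$ such that $d^k-Q(k)\in2^{1-r}\mathcal D$ for $r\ell\le k\le T$.*

*Proof.* For complex $|\tau|\le2$, put $d^k(\tau)=d^k$ if $k\le0$, and otherwise
$$
d^k(\tau)=F\Big(w^0+\tau\Pi\sum_{l=1}^{k-1}d^l(\tau);\ \tau d^{k-1}(\tau),\dots,\tau d^{k-\ell}(\tau)\Big).
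$$
By induction on $k\le T$, these functions are holomorphic with values in $\mathcal D$, and $d^k(1)=d^k$. Write $d^k(\tau)=\sum_jd_j^k\tau^j$. Cauchy's estimate gives $d_j^k\in2^{-j}\mathcal D$.

We claim that, for $k>j\ell$, the coefficient $d_j^k$ is a polynomial in $k$ of degree at most $j$. For $j=0$ it equals $F(w^0;0,\dots,0)$. Assume the claim below $j$, and let $1\le i\le j$. The coefficients of $\tau^i$ in the arguments of $F$ are
$$
\Pi\sum_{l=1}^{k-1}d_{i-1}^l,\qquad d_{i-1}^{k-1},\ \dots,\ d_{i-1}^{k-\ell}.
$$
For $k>i\ell$, each is a polynomial of degree at most $i$. By Taylor's formula, $d_j^k$ is a sum of multilinear forms, independent of $k$, evaluated at such coefficients whose orders add up to $j$. This proves the claim.

Take $Q(k)=\sum_{j<r}d_j^k$. The remainder has norm at most $\sum_{j\ge r}2^{-j}=2^{1-r}$. ∎

A sequence that is locally close to polynomials cannot oscillate much relative to its own size.

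**Lemma 2.4.** *Let $(f_j)$ be real on an integer interval $I$, with $|f_j|\le\epsilon_1$. Suppose that on every $16r$ consecutive integers in $I$ it is within $\epsilon_2$ of a polynomial of degree less than $r$. Then*
$$
\sum_{j-1,\,j\in I}(f_j-f_{j-1})^2\le\frac1{10}\sum_{j\in I}f_j^2+128r\epsilon_1^2+9|I|\epsilon_2^2.
$$

*Proof.* We may take the polynomials real. Let $T=16r$. On functions on $\{0,\dots,T-1\}$, consider the quadratic form
$$
\mathcal E(Q)=\sum_{j=1}^{T-1}j(T-j)\big(Q(j)-Q(j-1)\big)^2.
$$
Its symmetric operator sends $Q$ to $G(j)-G(j+1)$, where $G(j)=j(T-j)(Q(j)-Q(j-1))$. This is the difference operator of the discrete Legendre polynomials. It sends $j^i$ to $i(i+1)j^i$ plus lower terms. Hence $\mathcal E(Q)\le r^2\sum_jQ(j)^2$ when $\deg Q<r$.

Put $W=\sum_jj(T-j)=(T^3-T)/6$. On each window of length $T$ in $I$, it follows that
$$
\mathcal E(f)\le4r^2\sum_{\rm window}f_j^2+(4r^2T+8W)\epsilon_2^2.
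$$
Sum over the windows and divide by $W$. All but at most $2T$ of the squared differences receive weight one, and each exceptional one is at most $4\epsilon_1^2$. Each $f_j^2$ receives weight at most $4r^2T/W<1/10$. ∎

## 3 Convergence analysis

In this section $\mathcal K=\mathbb R^n_+$, $\eta_k=\sigma t_{k-1}$, and the penalties are given by (1.4). Operations on vectors are componentwise. Put
$$
\mu=x^0z^0,\qquad \nu=\frac{\sum_i\mu_i}{\min_i\mu_i},\qquad h=\sigma\sqrt\nu,\qquad \|v\|^2=\frac{\sum_i\mu_i|v_i|^2}{\min_i\mu_i}.
$$
Then $\|v\|_\infty\le\|v\|$ and $\|\mathbf 1\|=\sqrt\nu$. On the central path, $\nu=n$, and we call a start *well-centered* if $\nu=O(n)$. Constants in $O(\cdot)$ are absolute.

Define
$$
p^k=\log\frac{x^k}{x^{k-1}},\qquad q^k=\log\frac{z^k}{z^{k-1}},\qquad f^k=q^k-p^k,\qquad a^k=\frac{f^{k-1}}{1+\omega^{k-1}},\qquad \psi^k=\frac{u^k}{x^{k-1}},
$$
with $f^0=0$. Rule (1.4) says that $\eta_k\beta^k=\rho^{k-1}e^{a^k}$. The first lemma gives the exact change of centrality.

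**Lemma 3.1.** *Let $\varphi(v)=2\log\cosh(v/2)$. A free step between positive pairs $(x,z)$ satisfies*
$$
\log\omega^k-\log\omega^{k-1}=\varphi(a^k)-\varphi(f^k-a^k). \tag{3.1}
$$

*Proof.* Put $D=\eta_k\beta^k$. By (2.2), the quantity
$$
\sqrt D\,x+z/\sqrt D=2\sqrt{xz}\,\cosh\big(\tfrac12\log(Dx/z)\big)
$$
is the same before and after the step. The value of $\log(Dx/z)$ is $a^k$ before the step and $a^k-f^k$ after it. ∎

To apply Lemma 2.3, set
$$
w^k=(\log x^k,\log z^k,\log t_k),\qquad d^k=(p^k,q^k,\log(1+\sigma),a^k,\psi^k),
$$
and let $\Pi$ select the first three components. For complex $w=(\log x,\log z,\log t)$ and $d=(p,q,\chi,a,\psi)$, define successively
$$
\begin{gathered}
a^+=\frac{q-p}{1+xz/\mu},\qquad \beta=\frac{ze^{a^+}}{\sigma tx},\qquad u=xe^{-p}\psi,\qquad v=e^{a-a^++p-q+\chi}u,\\
u^+=U\big(\operatorname{diag}\beta,\ \vartheta(v-u)\big),\qquad \xi=\frac{\vartheta v-(1+\vartheta)u^+}{x},\\
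F(w;d)=\Big(\log(1+\xi),\ \log(1-e^{a^+}\xi),\ \log(1+\sigma),\ a^+,\ u^+/x\Big).
\end{gathered}
$$
At $(w^k,d^k)$, the exponential factor in $v$ equals $\beta^k/\beta^{k+1}$. Thus (2.1) and (2.2) show that free steps satisfy $d^{k+1}=F(w^k;d^k)$ for $k\ge1$.

Let
$$
\mathcal D=\{d:\ \|p\|,\|q\|\le50h,\ \ |\chi|\le h,\ \ \|a\|\le200h,\ \ \|\psi\|\le12h\}.
$$
Call a real state $\hat w=(\log\hat x,\log\hat z,\log\hat t)$ *central* if $\hat z/\hat t\in c+A^T\mathbb R^m$ and $\frac15\le\hat x\hat z/\mu\le5$.

**Lemma 3.2.** *Let $\hat w$ be central, and let $h$ be below a suitable absolute constant. Then $F$ is holomorphic near the set $\|w-\hat w\|_\infty\le\frac1{20}$, $d\in2\mathcal D$. On this set, $F\in\mathcal D$ and $\|\xi\|,\|v/x\|\le49h$.*

*Proof.* Each component of $xz/\mu$ has positive real part, so $\|a^+\|\le\|q-p\|\le200h$. Put $\hat\beta=\hat z/(\sigma\hat t\hat x)$. Then
$$
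\|\beta/\hat\beta-1\|_\infty\le e^{3/20+200h}-1<\tfrac12,\qquad \|v/x\|\le24h+O(h^2),\qquad \|(v-u)/\hat x\|=O(h^2).
$$
Apply Lemma 2.2 with $\hat B=\operatorname{diag}\hat\beta$ and $\hat s=\hat z/\hat t=\sigma\hat B\hat x$. This gives
$$
\|u^+\|_{\hat B}\le4\|v-u\|_{\hat B}+2\sigma\|\hat x\|_{\hat B}.
$$
Now $\|g\|_{\hat B}^2$ is a fixed multiple of $\sum_i\hat x_i\hat z_i|g_i/\hat x_i|^2$. Centrality therefore yields
$$
\|u^+/\hat x\|\le5\big(4\|(v-u)/\hat x\|+2h\big)\le10h+O(h^2).
$$
Hence $\|u^+/x\|\le12h$ and $\|\xi\|\le48h+O(h^2)$. The two logarithms in $F$ are then holomorphic and have norm at most $50h$. ∎

**Theorem 3.1.** *There is an absolute constant $\kappa>0$ with the following property. Let $(x^0,\lambda^0)$ be strictly feasible for a linear program (1.1) and its dual, let $N\ge2$, and let*
$$
0<\sigma\le\frac{\kappa}{\sqrt\nu\,\log N}.
$$
*Run any of the three schemes with the penalties (1.4). Then, for every $k\le N$, the rule is well defined, $(y^k,\bar\lambda^k)$ is strictly primal-dual feasible, and*
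$$
c^Ty^k-b^T\bar\lambda^k\le6(1+\sigma)^{-k}\,(c^Tx^0-b^T\lambda^0). \tag{3.2}
$$
*In particular, the gap is reduced by a factor $\varepsilon\in(0,1)$ in $O(\sqrt\nu\,L\log(\nu L))$ iterations, where $L=\log(6/\varepsilon)$.*

*Proof.* Put $r=\lceil\log_2N\rceil$, so that $rh\le3\kappa$. We show by induction on $k\le N$ that the actual step $k$ is free, that $d^k\in\mathcal D$, and that $w^k$ is central. The state $w^0$ is central because $\omega^0=\mathbf 1$.

*Step 1: the new step is short.* For $k=1$ we have $a^1=0$ and $v^1=\sigma x^0$. Lemma 2.2 gives $\|\psi^1\|\le6h$, and (2.1) gives $\|x^1/x^0-1\|\le13h$. Thus $d^1\in\mathcal D$.

For $k\ge2$, Lemma 3.2 at $\hat w=w^{k-1}$ gives $d^k\in\mathcal D$. In both cases $x^k$, $z^k$ and $x^{k-1}-v^k$ are positive. By Lemma 2.1, the free step is the actual step.

It remains to prove $\frac15\le\omega^k\le5$. Fix a coordinate, and write $f_j,a_j,\omega_j$ for its entries at time $j$. We have $|f_j|\le100h$ for $j\le k$. By (3.1), each step changes $\log\omega_j$ by $O(h^2)$. We will use
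$$
v^2/5\le\varphi(v)\le v^2/4\qquad(|v|\le1).
$$

*Step 2: the coordinate moves smoothly.* Take a window of $16r$ consecutive integers in $[r+1,k]$, beginning at $j_0$. Apply Lemma 2.3 from the central state $w^{j_0-r}$, with $\ell=1$ and $T=17r-1$. Its hypothesis follows from Lemma 3.2, since $1700rh\le\frac1{20}$ for small $\kappa$. Hence, on this window, $f_j$ is within $200h\,2^{-r}$ of a polynomial of degree less than $r$.

For $0\le k_1<k$, put $J=\{k_1+2,\dots,k\}$. Apply Lemma 2.4 on $[\max(k_1,r)+1,k]$, and bound the at most $r$ omitted differences directly. Since $N4^{-r}\le1$, we obtain
$$
\sum_{j\in J}(f_j-f_{j-1})^2\le\frac1{10}\sum_{j\in J}f_{j-1}^2+O(rh^2). \tag{3.3}
$$

*Step 3: the lower bound.* Suppose $\omega_k<\frac15$, and let $k_1<k$ be the last index with $\omega_{k_1}\ge\frac14$. For $j\in J$ we have $\frac45\le1/(1+\omega_{j-1})\le1$. Therefore
$$
\varphi(a_j)\ge\tfrac{16}{125}f_{j-1}^2,\qquad \varphi(f_j-a_j)\le\tfrac12(f_j-f_{j-1})^2+\tfrac1{50}f_{j-1}^2.
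$$
Summing (3.1) and using (3.3), we get
$$
\log\omega_k\ge\log\tfrac14+\Big(\tfrac{16}{125}-\tfrac1{20}-\tfrac1{50}\Big)\sum_{j\in J}f_{j-1}^2-O(rh^2).
$$
The coefficient in parentheses is positive. For small $\kappa$, this contradicts $\omega_k<\frac15$.

*Step 4: the upper bound.* Suppose $\omega_k>5$, and let $k_1<k$ be the last index with $\omega_{k_1}\le4$. For $j\in J$ we now have $|a_j|\le|f_{j-1}|/5$. Since $(f_j-a_j)^2\ge f_j^2/2-a_j^2$,
$$
\varphi(a_j)-\varphi(f_j-a_j)\le\tfrac1{50}f_{j-1}^2-\tfrac1{10}f_j^2.
$$
Summation gives $\log\omega_k\le\log4+O(h^2)$, again a contradiction. This completes the induction.

Finally, $y^k=x^k(1+O(h))$ is positive and $Ay^k=b$, while $c-A^T\bar\lambda^k=z^k/t_k>0$. By (2.2), the gap is at most $6\sum_i\mu_i/t_k$, which is (3.2). For the iteration bound, take the largest allowed $\sigma$ and the least $N\ge2$ with $N\log(1+\sigma)\ge L$. ∎

**Remark 1.** Take $\vartheta=0$ and delete the extrapolation factor from (1.4). The pair $(x^k,\bar\lambda^k)$ then moves along the affine scaling directions of [15]. Identity (3.1) becomes $\log\omega^k-\log\omega^{k-1}=-\varphi(f^k)$, so the losses accumulate. The exponent $1/(1+\omega)$ reverses this drift, on average, in the coordinates where $\omega$ is small.

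## 4 Extensions to more general models

### 4.1 Barriers and the penalty rule

Let $\phi$ be a $\nu$-logarithmically homogeneous self-concordant barrier for $\mathcal K$, formed as a sum of barriers for the blocks. Write $\|\cdot\|_x$ for the norm defined by $H_x=\nabla^2\phi(x)$, and $\|\cdot\|_x^*$ for its dual. We use the following standard facts [14, Chapter 2]: $\nu\ge1$, and
$$
\begin{gathered}
\|x\|_x=\|\nabla\phi(x)\|_x^*=\sqrt\nu,\qquad \|v\|_x\le1\ \Rightarrow\ x+v\in\mathcal K,\\
v\in\mathcal K\ \Rightarrow\ \|v\|_x\le-\nabla\phi(x)^Tv.
\end{gathered} \tag{4.1}
$$
We also require the following property, for some $R\ge1$.

**(H)** For each interior point $x$, the Hessian extends holomorphically to the complex ball $\{x+\zeta:\|\zeta\|_x<1/R\}$, and on that ball
$$
\|H_x^{-1/2}H_{x+\zeta}H_x^{-1/2}-I\|_2\le R\|\zeta\|_x.
$$

**Proposition 4.1.** *Property (H) is preserved under products of cones. It holds with $R=4$ for $-\log\det$. Every proper cone of dimension $n$ has a barrier with $\nu=O(n)$ that satisfies (H) with an absolute constant $R$.*

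*Proof.* The first assertion is immediate. For $-\log\det$, a congruence reduces to $x=I$. The Hessian at $I+Z$ is $V\mapsto(I+Z)^{-1}V(I+Z)^{-1}$, and $(1-\|Z\|_F)^{-2}-1\le4\|Z\|_F$ when $\|Z\|_F\le\frac14$.

For a general cone, an absolute constant multiple of $\phi_0(x)=\log\int_{\mathcal K^*}e^{-x^Ts}\,ds$ is a self-concordant barrier with $\nu=O(n)$ [14, 18]. The Hessian of $\phi_0$ at $x$ is the covariance of the log-concave density proportional to $e^{-x^Ts}$ on $\mathcal K^*$. Choose coordinates in which this covariance is $I$, and let $S$ be the centered random vector. With $G=e^{-\zeta^TS}$,
$$
\nabla^2\phi_0(x+\zeta)=\frac{\mathbb E[SS^TG]}{\mathbb EG}-\frac{\mathbb E[SG]\,\mathbb E[SG]^T}{(\mathbb EG)^2}.
$$
Centered log-concave variables of variance one have uniformly exponential tails [19]. Hence these expectations are holomorphic for $\|\zeta\|_2$ below an absolute constant, and $(\mathbb E|G-1|^2)^{1/2}=O(\|\zeta\|_2)$ there. Test against unit vectors and apply the Cauchy–Schwarz inequality. The expectations $\mathbb E[SS^TG]$, $\mathbb E[SG]$ and $\mathbb EG$ then differ from $I$, $0$ and $1$ by $O(\|\zeta\|_2)$. ∎

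The separable model of [2] takes the form (1.1) after adding slack variables and passing to the closed conic hull of the epigraph of each block. These cones are proper, for example, when the block domains are compact with nonempty interior. Each block gains two dimensions.

For general cones we use a predictor of higher order. Its quadratically spaced lags keep the coefficients bounded, a device borrowed from Güntürk's work on quantization [20]. The Lagrange weights
$$
\gamma_j=\prod_{\substack{1\le i\le r\\ i\ne j}}\frac{i^2}{i^2-j^2}=\frac{2(-1)^{j+1}(r!)^2}{(r-j)!\,(r+j)!}\qquad(1\le j\le r)
$$
satisfy $|\gamma_j|\le2$, and $Q(k)=\sum_j\gamma_jQ(k-j^2)$ whenever $\deg Q<r$.

> **Penalty rule for (1.1).** Given $N\ge2$ and $\sigma>0$, put $r=\lceil\log_2(\nu N)\rceil$ and $\eta_k=\sigma(1+\sigma)^k/(4\nu r)$. Let $\Delta^j=x^j-x^{j-1}$, with $\Delta^j=0$ for $j\le0$. At step $k$, use
> $$
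> \tilde\Delta^k=\sum_{j=1}^r\gamma_j\Delta^{k-j^2},\qquad B_k=\frac1{\eta_k}\int_0^1\nabla^2\phi(x^{k-1}+\tau\tilde\Delta^k)\,d\tau. \tag{4.2}
> $$

The matrix $B_k$ is block diagonal, and each block is computed from the past iterates of that block alone.

### 4.2 Convergence analysis for (4.2)

We scale $c$ so that the starting point corresponds to the value one of the central path parameter.

**Theorem 4.1.** *Under (H), there is $\kappa_R>0$, depending only on $R$, with the following property. Suppose that $x^0\in\operatorname{int}\mathcal K$, $Ax^0=b$, and*
$$
\|s^0+\nabla\phi(x^0)\|_{x^0}^*\le\frac1{200\nu},\qquad 0<\sigma\le\frac{\kappa_R}{\sqrt\nu\,r^3}.
$$
*Run any of the three schemes with (4.2). Then, for $k\le N$, the pair $(y^k,\bar\lambda^k)$ is primal-dual feasible and*
$$
c^Ty^k-b^T\bar\lambda^k\le12\nu^2r\,(1+\sigma)^{-k}.
$$
*In particular, a gap $\varepsilon\in(0,1)$ is reached in $O(\sqrt\nu\,L\log^3(\nu L))$ iterations, where $L=\log(12\nu/\varepsilon)$.*

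*Proof.* Constants now depend only on $R$. Put
$$
h=\sigma\sqrt\nu,\qquad \ell=r^2+1,\qquad T=r\ell+r^2,\qquad E^j=z^j+\nabla\phi(x^j).
$$
Since $t_j\ge1+(\eta_j-\eta_0)/\sigma$, we have $\eta_j\le\sigma t_j$. We prove by induction that the actual steps are free and that
$$
\|u^j\|_{x^{j-1}}\le4h,\qquad \|\Delta^j\|_{x^{j-1}}\le25h,\qquad \|E^j\|_{x^j}^*\le\tfrac12. \tag{4.3}
$$
Assume this for $1\le j<k$. By (H), the local norms at iterates $O(r^3)$ steps apart agree within a factor $1+O(r^3h)\le2$.

*Step 1: the new step is short.* For $k=1$ we have $\|v^1\|_{x^0}\le\frac32\sqrt\nu\,\eta_1$. Lemma 2.2 and (2.1) give the first two bounds of (4.3), even with $h/(\nu r)$ in place of $h$.

Put $w^j=(x^j,\log\eta_j)$ and $d^j=(\Delta^j,\log(1+\sigma),u^j)$, with $d^j=0$ for $j\le0$. Let $\Pi$ select the first two components. For $j\ge2$, the data $(w^{j-1};d^{j-1},\dots,d^{j-\ell})$ determine $B_j$ and $B_{j-1}$. Through (2.1), they determine $d^j$ by a map $F$ that does not depend on $j$.

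Fix $1\le i<k$, use the norm $\|\cdot\|=\|\cdot\|_{x^i}$, and let
$$
\mathcal D_i=\{(\Delta,\chi,u):\ \|\Delta\|\le50h,\ |\chi|\le h,\ \|u\|\le8h\}.
$$
Then $d^i,\dots,d^{i+1-\ell}\in\mathcal D_i$. On the set (2.3) based at $w^i$, every argument of $\nabla^2\phi$ is within $O(r^3h)$ of $x^i$. By (H), both penalty matrices are holomorphic there and have relative distance $O(r^3h)$ from $\hat B=H_{x^i}/\eta_i$.

Lemma 2.2 with $\hat s=z^i/t_i$ shows that $F$ is holomorphic. If $u$ is the last component of the most recent increment, the output of $F$ satisfies
$$
\|u^+\|\le O(r^3h)\|u\|+3\sqrt\nu\,\frac{\eta_i}{t_i},\qquad \|\Delta^+\|\le2\|u^+\|+(1+O(r^3h))\|u\|. \tag{4.4}
$$
As $\|u\|\le16h$, these bounds are at most $4h$ and $25h$. So the hypothesis of Lemma 2.3 holds at $w^i$. Taking $i=k-1$ proves the first two bounds of (4.3) at $k$. Also $\|v^k\|_{x^{k-1}}=O(h)$, so the actual step is free by (4.1) and Lemma 2.1.

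*Step 2: the prediction is accurate.* For $j\le T$ we have $\eta_j/t_j\le\sigma/(\nu r)$. Induction with (4.4) then gives $\|\Delta^j\|_{x^{j-1}}=O(h/(\nu r))$. For $T<j\le k$, apply Lemma 2.3 from $w^{j-T}$ and use the exactness of the weights $\gamma$ on polynomials. Together these give
$$
\|\Delta^j-\tilde\Delta^j\|_{x^j}=\begin{cases}O(h/\nu),&j\le T,\\ O(rh\,2^{-r}),&j>T.\end{cases}
$$
By (2.2) and (4.2),
$$
E^j-E^{j-1}=\nabla\phi(x^j)-\nabla\phi(x^{j-1}+\tilde\Delta^j)-\eta_jB_j(\Delta^j-\tilde\Delta^j).
$$
Its dual norm at $x^j$ is $O(\|\Delta^j-\tilde\Delta^j\|_{x^j})$. Since $N2^{-r}\le1/\nu$,
$$
\sum_{j=1}^k\|E^j-E^{j-1}\|_{x^j}^*=O(r^3h/\nu). \tag{4.5}
$$

*Step 3: old errors remain small.* For $j<k$, (4.1) and (4.3) give
$$
y^j\in\mathcal K,\qquad (y^j)^Tz^j\le3\nu,\qquad v^Tz^j\ge\tfrac12\|v\|_{x^j}\quad(v\in\mathcal K). \tag{4.6}
$$
Let $j\le l<k$. The orthogonality relation $(y^l-y^j)^T(z^l/t_l-z^j/t_j)=0$ and (4.6) imply $(y^l)^Tz^j\le6\nu$. If $\|v\|_{x^l}\le\frac12$, then $y^l\pm v\in\mathcal K$, so
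$$
2\|v\|_{x^j}\le\|y^l+v\|_{x^j}+\|y^l-v\|_{x^j}\le4(y^l)^Tz^j\le24\nu.
$$
Take $l=k-1$, pass to dual norms, and compare the norms at $x^{k-1}$ and $x^k$. This gives $\|\cdot\|_{x^k}^*\le48\nu\|\cdot\|_{x^j}^*$ for all $j\le k$. With (4.5),
$$
\|E^k\|_{x^k}^*\le\tfrac{48}{200}+O(r^3h)\le\tfrac12.
$$
This completes the induction. Now (4.6) holds at $k$, which proves feasibility. By (2.2), the gap is at most $3\nu/t_k\le3\nu\sigma/\eta_k$, as claimed. ∎

**Remark 2.** A centered start can be obtained by the usual enlargement of the problem [21]. Take $x^0\in\operatorname{int}\mathcal K$, put $g=-\nabla\phi(x^0)-c$, and consider
$$
\min\{c^Tx+\xi\mid Ax+(b-Ax^0)\xi=b,\ \ g^T(x-x^0)+\zeta=1,\ \ x\in\mathcal K,\ \ \xi,\zeta\ge0\}.
$$
The point $(x^0,1,1)$ with multiplier $(0,-1)$ is exactly centered. A saddle point $(x^*,\lambda^*)$ of (1.1) extends to one of this problem, with $\xi=0$, provided that $g^T(x^*-x^0)<1$ and $(b-Ax^0)^T\lambda^*<1$. Both inequalities hold once $x^0$ has been scaled up and $c$ then scaled down sufficiently.

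## 5 Application to basis pursuit

The test problem of [2] is $\min\{\|x\|_1\mid Ax=b\}$. Its split form
$$
\min\{\mathbf 1^T(x_++x_-)\mid A(x_+-x_-)=b,\ \ x_+,x_-\ge0\} \tag{5.1}
$$
has an explicit well-centered start, so no enlargement is needed.

**Corollary 5.1.** *Let $A$ have full row rank, let $b\ne0$, and let $x^*$ solve the basis pursuit problem. For $\varepsilon\in(0,1)$, put $L=\log(24n/\varepsilon)$. Applied to (5.1), the scheme (1.2)–(1.4) finds $x$ with $Ax=b$ and $\|x\|_1\le(1+\varepsilon)\|x^*\|_1$ in $O(\sqrt n\,L\log(nL))$ iterations.*

*Proof.* Let $\hat x=A^T(AA^T)^{-1}b$. Start from $x^0_\pm=2\|\hat x\|_\infty\mathbf 1\pm\hat x/2$ and $\lambda^0=0$. Then $z^0=\mathbf 1$ and $\nu\le3n$. The initial gap is
$$
4n\|\hat x\|_\infty\le4n\|x^*\|_2\le4n\|x^*\|_1.
$$
Apply Theorem 3.1 with reduction factor $\varepsilon/(4n)$, and take $x=y^k_+-y^k_-$. ∎

This bound is uniform over $A$ and $b$. It requires no sparsity, randomness, uniqueness or nondegeneracy.

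## 6 Conclusions

Choosing the penalties is enough to give the balanced ALM, in either order, and ADMM the iteration complexity of path-following methods, up to logarithmic factors. For linear programming, a closed-form coordinatewise rule with one step of memory suffices.

These are worst-case iteration bounds in exact arithmetic. They need a strictly feasible, well-centered start and a new factorization at each step, and the conic rule also needs barrier Hessians. The constants have not been optimized, and the rules have not been tested numerically. We do not know whether the logarithmic factor in Theorem 3.1 can be removed.
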